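\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\avgloss}{\bar{\mathcal{L}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\llbracket #1\rrbracket}
\newcommand{\aggr}{\textsc{Avg}}
\newcommand{\learn}{\textsc{Learn}}
\newcommand{\hlearn}{\textsc{Hom-Learn}}

\title{Collaborative Learning and Averaging Agreement\\ (A Short Proof of the Equivalence)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Byzantine collaborative learning}, nodes holding different data train a common nonconvex model over an asynchronous network, while some of them deviate arbitrarily. El-Mhamdi, Farhadkhani, Guerraoui, Guirguis, Hoang and Rouault showed that this task is equivalent to \emph{averaging agreement}, with an arbitrarily small loss in the approximation constant. We give a short proof of their theorem, for their algorithm and with their guarantee. Measured in root mean square, the drift between honest models obeys a linear recurrence. There is no need to solve it: at the random iteration that the algorithm returns, the recurrence becomes a linear inequality in one unknown. The same argument proves their theorem on homogeneous data, and lowers their bound on the number of iterations at accuracy $\delta$ from $\mathcal O(\delta^{-3})$ to $\mathcal O(\delta^{-2})$.
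\end{abstract}

\section{Introduction}

When machines train a model without a trusted server, each keeps its own copy of the parameters. Faulty machines can then do harm in two ways: they can bias the common direction of descent, and they can pull the honest copies apart. The two effects feed each other. Distant copies produce dissimilar gradients, and dissimilar gradients leave more room both for bias and for further drift.

El-Mhamdi et al.~\cite{jungle} identified the primitive that controls both effects. In \emph{$C$-averaging agreement}, honest nodes bring their vectors close together, while moving their mean by at most $C$ times their initial diameter. Given this primitive, the algorithm \learn{} of~\cite{jungle} finds a model whose gradient has norm at most $(1+\delta)CK$ in root mean square, where $K$ measures the heterogeneity of the data. Conversely, learning quadratic losses solves averaging agreement.

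The converse takes a few lines, but the analysis of \learn{} is long. It works with squared errors, for which the usual bound $\norm{u+v}^2\le 2\norm{u}^2+2\norm{v}^2$ would spoil the factor $1+\delta$. Squares are therefore split with time-dependent weights. These weights enter the recurrence for the drift, which is then solved by means of a burn-in period and a split convolution sum. Altogether, the proof uses eight lemmas and assembles the halting time from nine thresholds. Homogeneous data are treated separately, with five more lemmas.

\paragraph{Contributions.}
We prove the same results from one lemma and the standard descent inequality. Two observations make this possible.

First, the guarantees of averaging agreement are \emph{linear} in the root-mean-square norm. In that norm the errors simply add up, and the leading term $CK$ keeps its coefficient $1$. No weights are needed, and the rescaled drift satisfies $u_{t+1}\le\frac34u_t+\frac12r_t$ from the first iteration on, for an explicit sequence $r_t$.

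Second, the theorem only concerns a uniformly random iteration $*$, so we never need the decay rate of $u_t$. As the initial drift is zero, replacing $*$ by $*+1$ cannot decrease the root mean square $\rms{u_*}$. Hence
\[
\rms{u_*}\le\rms{u_{*+1}}\le\tfrac34\rms{u_*}+\tfrac12\rms{r_*},
\qquad\text{and so}\qquad \rms{u_*}\le2\rms{r_*}.
\]
This line replaces the solution of the recurrence.

The outcome is a single finite-time bound (Proposition~\ref{prop}), valid for all batch sizes and agreement parameters. The heterogeneous and homogeneous theorems of~\cite{jungle} both follow by substitution, the former with a smaller number of iterations.

\paragraph{Related work: Byzantine learning.}
The closest work is~\cite{jungle}, which contains the only earlier proof of the equivalence that we know of. We take from it the definitions, the algorithms, the converse reduction, and the decomposition of the \emph{effective gradient}, a notion that goes back to~\cite{podc}. We invoke none of its lemmas.

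Later analyses prove different statements. Farhadkhani et al.~\cite{monna} avoid growing batches by using momentum and a variance-based mixing criterion, and Gaucher et al.~\cite{gossip} build on that analysis for sparse networks. These works treat other algorithms, and obtain the limiting error up to constant factors, whereas the equivalence needs the factor $1+\delta$. With a trusted server there is no drift, and robust learning reduces to descent with inexact gradients~\cite{inexact}.

Our tools are classical. Returning a random iterate is standard in nonconvex optimization~\cite{gl}. The form of the descent inequality that we use is that of the biased gradient literature~\cite{biased}, and it also appears in the homogeneous proof of~\cite{jungle}. Bounding an accumulated consensus error by a fraction of itself is familiar in fault-free decentralized optimization~\cite{lian}, and our absorption step is an elementary instance of the small-gain method used by Nedi\'c, Olshevsky and Shi~\cite{diging}. What we add is that one norm, taken over both the execution and the returned iteration, lets these tools deliver the sharp constant directly.

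\paragraph{Related work: Agreement.}
Averaging agreement relaxes approximate agreement~\cite{dolev,mh}, which requires outputs in the convex hull of the honest inputs. Attiya and Schiller~\cite{as} use the latter to analyze asynchronous stochastic gradient descent with crash failures and a common data distribution. Cambus and Melnyk~\cite{cm} study how well agreement protocols can approximate the honest mean. Here the agreement protocol is a black box; two implementations are given in~\cite{jungle}.

\paragraph{Structure.}
Section~\ref{sec:model} recalls the two problems. Section~\ref{sec:equiv} states the results, and Section~\ref{sec:conc} concludes. Complete proofs follow in the supplementary material.

\section{Model and Problem Definitions}
\label{sec:model}

We work in the model of~\cite{jungle}.

\subsection{Distributed computing assumptions}

Among $n$ nodes, $h$ are honest, and we index them by $[h]=\{1,\dots,h\}$. An adversary controls the other nodes and the message delays. In the learning algorithm below, all communication goes through an agreement oracle, so no further feature of the network will matter.

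Let $\norm{\cdot}$ be the Euclidean norm. A family $\vec x=(x^{(1)},\dots,x^{(h)})$ of honest vectors in $\mathbb R^d$ has mean and diameter
\[
\bar x\triangleq\frac1h\sum_{j\in[h]}x^{(j)},
\qquad
\Delta(\vec x)\triangleq\max_{j,k\in[h]}\norm{x^{(j)}-x^{(k)}}.
\]
The diameter is a seminorm, and $\norm{x^{(j)}-\bar x}\le\Delta(\vec x)$ for every $j$. For a random vector or scalar $X$, we write
\[
\rms{X}\triangleq\bigl(\E\norm{X}^2\bigr)^{1/2}.
\]
This is the $L^2$ norm, so $\rms{X+Y}\le\rms{X}+\rms{Y}$ however $X$ and $Y$ are correlated.

\subsection{Machine learning assumptions}

Honest node $j$ has a differentiable loss $\loss^{(j)}:\mathbb R^d\to\mathbb R$, and we set $\avgloss\triangleq\frac1h\sum_{j}\loss^{(j)}$. The following hold for every $j\in[h]$.

\begin{assumption}\label{a1}
$\loss^{(j)}\ge0$.
\end{assumption}

\begin{assumption}\label{a2}
The gradient $\nabla\loss^{(j)}$ is $L$-Lipschitz, where $L>0$.
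\end{assumption}

\begin{assumption}\label{a3}
At any point $\theta$, node $j$ can draw independent unbiased estimates of $\nabla\loss^{(j)}(\theta)$ with mean squared error at most $\sigma^2$.
\end{assumption}

\begin{assumption}\label{a4}
At the common initial point $\theta_1$, we have $\loss^{(j)}(\theta_1)\le\loss_{\max}$.
\end{assumption}

At iteration $t$, node $j$ computes the mean $g_t^{(j)}$ of $b_t\ge1$ fresh estimates at its current parameter $\theta_t^{(j)}$. The noise $\xi_t^{(j)}\triangleq g_t^{(j)}-\nabla\loss^{(j)}(\theta_t^{(j)})$ thus satisfies
\begin{equation}\label{eq:noise}
\E\norm{\xi_t^{(j)}}^2\le\sigma^2/b_t.
\end{equation}
As in~\cite{jungle}, the batch size will eventually reach a level of order $\delta^{-2}$. Independence between different nodes, also assumed there, is not needed.

\subsection{Collaborative learning}
\label{sec:learning}

The heterogeneity of the losses, assumed finite, is
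\[
K\triangleq\max_{j,k\in[h]}\ \sup_{\theta\in\mathbb R^d}\norm{\nabla\loss^{(j)}(\theta)-\nabla\loss^{(k)}(\theta)}.
\]

\begin{definition}[\cite{jungle}]\label{def:learning}
An algorithm solves \emph{$C$-collaborative learning} if, under Assumptions~\ref{a1}--\ref{a4}, on input $\delta>0$ and against every adversary, its honest outputs $\vec\theta$ satisfy
\begin{equation}\label{eq:goal}
\rms{\Delta(\vec\theta)}\le\delta
\qquad\text{and}\qquad
\rms{\nabla\avgloss(\bar\theta)}\le(1+\delta)CK.
\end{equation}
\end{definition}

As in both reductions of~\cite{jungle}, parameters may be set using the constants of the learning instance, including $K$ and $\loss_{\max}$.

\subsection{Averaging agreement}

\begin{definition}[\cite{jungle}]
An algorithm \aggr{} solves \emph{$C$-averaging agreement} if, for every integer $N\ge0$, every input family $\vec x$ and every adversary, its honest outputs $\vec y=\aggr_N(\vec x)$ satisfy
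\begin{equation}\label{eq:oracle}
\rms{\Delta(\vec y)}\le2^{-N}\rms{\Delta(\vec x)}
\qquad\text{and}\qquad
\rms{\bar y-\bar x}\le C\rms{\Delta(\vec x)}.
\end{equation}
\end{definition}

Conditions \eqref{eq:goal} and \eqref{eq:oracle} are the square roots of those in~\cite{jungle}. In the definition $\vec x$ is deterministic. Inside a larger algorithm, the guarantee of each call holds conditionally on its input. Squaring and taking expectations shows that \eqref{eq:oracle} then holds for random inputs too.

\section{The Equivalence}
\label{sec:equiv}

\subsection{From collaborative learning to averaging agreement}

Let \aggr{} be a $C$-averaging agreement oracle. Fix a learning rate $\eta$, a horizon $T\ge1$, batch sizes $b_t\ge1$ and integers $N(t)\ge0$.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Algorithm 1} (El-Mhamdi et al.~\cite{jungle}).
Every honest node starts at $\theta_1$. For $t=1,\dots,T$, the nodes compute their gradient estimates $\vec g_t$, and then
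\[
\vec\gamma_t=\aggr_{N(t)}(\vec g_t),\qquad
\vec\theta_{t+1/2}=\vec\theta_t-\eta\vec\gamma_t,\qquad
\vec\theta_{t+1}=\aggr_1(\vec\theta_{t+1/2}).
\]
They return $\vec\theta_*$, for a common index $*$ drawn uniformly from $[T]$.
\end{minipage}}
\end{center}

As in the analysis of~\cite{jungle}, the index $*$ is independent of the execution. Thus, for any quantity $X_t$ attached to iteration $t$, random or not,
\begin{equation}\label{eq:star}
\rms{X_*}^2=\frac1T\sum_{t=1}^T\rms{X_t}^2.
\end{equation}
Our bound involves two explicit sequences, which measure the sampling noise and the disagreement left after the first oracle call:
\[
s_t\triangleq2\sigma\sqrt{h/b_t},
\qquad
r_t\triangleq2^{-N(t)}(K+s_t).
\]

\begin{proposition}\label{prop}
Under Assumptions~\ref{a1}--\ref{a4}, if $0<\eta\le1/(2L)$, then against every adversary Algorithm~1 satisfies
\begin{align}
\rms{\Delta(\vec\theta_*)}&\le2\eta\rms{r_*},\label{eq:main1}\\
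\rms{\nabla\avgloss(\bar\theta_*)}^2&\le\frac{2\loss_{\max}}{\eta T}
+\Bigl(\rms{CK+(C+1)s_*}+(5C+1)\rms{r_*}\Bigr)^2.\label{eq:main2}
\end{align}
\end{proposition}

The proof, in Appendix~\ref{app:equiv}, bounds the errors of one iteration by the triangle inequality and evaluates these bounds at $t=*$.

The algorithm \learn{} is Algorithm~1 with $\eta=\delta/(12L)$ and $N(t)=\lceil\log_2t\rceil$. As the horizon and the batches grow, the right-hand sides of \eqref{eq:main1} and \eqref{eq:main2} approach $0$ and $C^2K^2$, which is the content of the main theorem. To make the parameters explicit, set
\[
M\triangleq K+2\sigma\sqrt h,
\qquad
\kappa\triangleq\frac{(5C+1)M}{CK},
\qquad
B\triangleq\left\lceil\frac{16\kappa^4}{\delta^2}\right\rceil.
\]

\begin{theorem}[Theorem 1 of~\cite{jungle}, with explicit parameters]\label{th:forward}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold, that $C,K>0$ and that $0<\delta\le6$. Let $b_t\ge B$ for all $t>t_0$. Then \learn{} meets the $C$-collaborative learning guarantee \eqref{eq:goal} for every horizon
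\begin{equation}\label{eq:T}
T\ge\max\left\{\frac{M^2}{18L^2},\ \frac{32\kappa^2}{\delta^2},\ \frac{24L\loss_{\max}}{\delta^2C^2K^2},\ t_0\sqrt B\right\}.
\end{equation}
For the schedule $b_t=\min\{t,B\}$, the last entry may be replaced by $B$.
\end{theorem}

\begin{remark}
The original statement covers $0<\delta<3$. The condition $C>0$ is implicit there, since its halting time involves division by $C$. It cannot be dropped: \learn{} returns $\theta_1$ with probability $1/T$, so it cannot guarantee a zero gradient.
\end{remark}

\begin{remark}
Remark~2 of~\cite{jungle} gives a horizon of order $\delta^{-1}\max\{\delta^{-2},t_0\}$, which is $\delta^{-3}$ for batches growing linearly up to their cap. Theorem~\ref{th:forward} gives $\delta^{-1}\max\{\delta^{-1},t_0\}$ and $\delta^{-2}$, respectively.
\end{remark}

\subsection{Converse reduction}

\begin{theorem}[Theorem 2 of~\cite{jungle}]\label{th:converse}
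For every $\delta>0$, a $C$-collaborative learning oracle yields a solution to $(1+\delta)C$-averaging agreement.
\end{theorem}

The original argument is already short, and we include it in Appendix~\ref{app:converse} for completeness. It learns quadratic losses centered at the inputs. For these losses $K=\Delta(\vec x)$, so the convention of Section~\ref{sec:learning} lets the accuracy requested from the oracle depend on $\Delta(\vec x)$, just as it does in~\cite{jungle}.

\subsection{Particular cases}

\paragraph{Homogeneous learning.}
Returning the input unchanged satisfies \eqref{eq:oracle} with $N=0$. The algorithm \hlearn{} of~\cite{jungle}, which omits the agreement on gradients and uses any $\eta\le1/(2L)$, is therefore an instance of Algorithm~1. It needs no separate analysis.

\begin{theorem}[Theorem 3 of~\cite{jungle}]\label{th:hom}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold and that $K=0$. For every $\delta>0$, with batches that eventually reach a suitable level of order $\delta^{-2}$ and with $T$ large enough, \hlearn{} satisfies $\rms{\Delta(\vec\theta_*)}\le\delta$ and $\rms{\nabla\avgloss(\bar\theta_*)}\le\delta$.
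\end{theorem}

\paragraph{Constant parameters.}
Proposition~\ref{prop} also shows that the learning rate need not shrink with $\delta$.

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold and that $C,K,\delta>0$. Take $\eta=1/(2L)$, $b_t=B$ and $N(t)=N$, where $2^{-N}\le\delta\min\{1/(4\kappa),L/M\}$. Then Algorithm~1 satisfies \eqref{eq:goal} for every $T\ge4L\loss_{\max}/(\delta C^2K^2)$.
\end{corollary}

\section{Conclusion}
\label{sec:conc}

The reduction from collaborative learning to averaging agreement rests on the triangle inequality in $L^2$, a shift of the returned iteration by one, and the descent inequality. These preserve the averaging constant, and they treat heterogeneous and homogeneous data together.

\paragraph{Limitations.}
We keep two conventions of the original proofs: parameters are set from the constants of the instance, which in the converse include the input diameter, and the execution does not depend on the returned index. We also keep growing batches, and make no claim that the resulting sample complexity is optimal.

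\newpage
\appendix
\begin{center}
{\LARGE\bfseries Supplementary Material}
\end{center}

\section{The Equivalence}
\label{app:equiv}

\subsection*{Preliminary lemma}

Define the effective gradient, its error, and the rescaled drift by
\[
G_t\triangleq\frac{\bar\theta_t-\bar\theta_{t+1}}{\eta},
\qquad
e_t\triangleq\rms{G_t-\nabla\avgloss(\bar\theta_t)},
\qquad
u_t\triangleq\frac{\rms{\Delta(\vec\theta_t)}}{\eta}.
\]

\begin{lemma}\label{lemma}
Under the hypotheses of Proposition~\ref{prop}, for every $t\in[T]$,
\begin{align}
u_{t+1}&\le\tfrac34u_t+\tfrac12r_t,\label{eq:drift}\\
e_t&\le CK+(C+1)s_t+\bigl(2C+\tfrac12\bigr)u_t+Cr_t.\label{eq:error}
\end{align}
\end{lemma}

\begin{proof}
Let $W_t\triangleq L\Delta(\vec\theta_t)+2\max_j\norm{\xi_t^{(j)}}$. A maximum of squares is at most their sum, so \eqref{eq:noise} and $\eta L\le\frac12$ give $\rms{W_t}\le\frac12u_t+s_t$. In every execution,
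\[
\Delta(\vec g_t)\le K+W_t
\qquad\text{and}\qquad
\norm{\bar g_t-\nabla\avgloss(\bar\theta_t)}\le W_t.
\]
For the first bound, pass from $g_t^{(j)}=\nabla\loss^{(j)}(\theta_t^{(j)})+\xi_t^{(j)}$ to $g_t^{(k)}$ by changing the loss, which costs at most $K$, and then the point and the noise, which together cost at most $W_t$. For the second, average $\norm{g_t^{(j)}-\nabla\loss^{(j)}(\bar\theta_t)}\le W_t$ over $j$.

By the first guarantee in \eqref{eq:oracle},
\begin{equation}\label{eq:half}
\frac{\rms{\Delta(\vec\theta_{t+1/2})}}{\eta}
\le u_t+\rms{\Delta(\vec\gamma_t)}
\le u_t+2^{-N(t)}\bigl(K+\rms{W_t}\bigr)
\le\tfrac32u_t+r_t.
\end{equation}
The call to $\aggr_1$ halves this bound, which proves \eqref{eq:drift}. Next, write
\[
G_t-\nabla\avgloss(\bar\theta_t)
=\bigl(\bar g_t-\nabla\avgloss(\bar\theta_t)\bigr)
+(\bar\gamma_t-\bar g_t)
+\frac{\bar\theta_{t+1/2}-\bar\theta_{t+1}}{\eta}.
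\]
The second guarantee in \eqref{eq:oracle} applies to the last two terms. With \eqref{eq:half}, we obtain
\[
e_t\le\rms{W_t}+C\bigl(K+\rms{W_t}\bigr)+C\bigl(\tfrac32u_t+r_t\bigr).
\]
Substituting $\rms{W_t}\le\frac12u_t+s_t$ proves \eqref{eq:error}.
\end{proof}

\subsection{Reduction from collaborative learning to averaging agreement}

\begin{proof}[Proof of Proposition~\ref{prop}]
We have $u_1=0$. Hence every $u_t$ is finite by \eqref{eq:drift}, and $\sum_{t=1}^Tu_t^2\le\sum_{t=1}^Tu_{t+1}^2$. Evaluating \eqref{eq:drift} at $t=*$ therefore gives
\[
\rms{u_*}\le\rms{u_{*+1}}\le\tfrac34\rms{u_*}+\tfrac12\rms{r_*}.
\]
Thus $\rms{u_*}\le2\rms{r_*}$, which is \eqref{eq:main1} in view of \eqref{eq:star}. Evaluating \eqref{eq:error} at $t=*$ now gives
\begin{equation}\label{eq:estar}
\rms{e_*}\le\rms{CK+(C+1)s_*}+(5C+1)\rms{r_*}.
\end{equation}
Since $\nabla\avgloss$ is $L$-Lipschitz, $\bar\theta_{t+1}=\bar\theta_t-\eta G_t$ and $\eta L\le1$, we have the descent inequality
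\[
\avgloss(\bar\theta_{t+1})-\avgloss(\bar\theta_t)
\le-\eta\,G_t\cdot\nabla\avgloss(\bar\theta_t)+\frac\eta2\norm{G_t}^2
=\frac\eta2\norm{G_t-\nabla\avgloss(\bar\theta_t)}^2-\frac\eta2\norm{\nabla\avgloss(\bar\theta_t)}^2.
\]
Summed over $t\in[T]$, the left-hand side is at least $-\loss_{\max}$ by Assumptions~\ref{a1} and~\ref{a4}. Taking expectations and dividing by $\eta T/2$, we get
\[
\rms{\nabla\avgloss(\bar\theta_*)}^2\le\frac{2\loss_{\max}}{\eta T}+\rms{e_*}^2.
\]
Together with \eqref{eq:estar}, this is \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:forward}]
Proposition~\ref{prop} applies, since $\eta=\delta/(12L)\le1/(2L)$. From $r_t\le M/t$ and $\sum_t t^{-2}\le2$, we get $\rms{r_*}\le M\sqrt{2/T}$. The first three entries of \eqref{eq:T} give, in order,
\begin{equation}\label{eq:three}
2\eta\rms{r_*}\le\delta,
\qquad
(5C+1)\rms{r_*}\le\frac\delta4CK,
\qquad
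\frac{2\loss_{\max}}{\eta T}\le\delta C^2K^2.
\end{equation}
The last entry gives $\sum_{t\le T}b_t^{-1/2}\le t_0+T/\sqrt B\le2T/\sqrt B$. If instead $b_t=\min\{t,B\}$ and $T\ge B$, the same sum is at most $2\sqrt B+(T-B)/\sqrt B\le2T/\sqrt B$.

For $a,c\ge0$ and $x\in[0,1]$, we have $(a+cx)^2\le a^2+(a+c)^2x$. Apply this with $a=CK$, $c=2(C+1)\sigma\sqrt h$ and $x=b_t^{-1/2}$, noting that $a+c\le\kappa CK$. Averaging over $t$ gives
\begin{equation}\label{eq:fourth}
\rms{CK+(C+1)s_*}^2
\le\Bigl(1+\frac{2\kappa^2}{\sqrt B}\Bigr)C^2K^2
\le\Bigl(1+\frac\delta2\Bigr)C^2K^2
\le\Bigl(1+\frac\delta4\Bigr)^2C^2K^2.
\end{equation}
Inserting \eqref{eq:three} and \eqref{eq:fourth} into Proposition~\ref{prop} yields $\rms{\Delta(\vec\theta_*)}\le\delta$ and
\[
\rms{\nabla\avgloss(\bar\theta_*)}^2
\le\Bigl(\delta+\bigl(1+\tfrac\delta2\bigr)^2\Bigr)C^2K^2
\le(1+\delta)^2C^2K^2.\qedhere
\]
\end{proof}

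\subsection{Reduction from averaging agreement to collaborative learning}
\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{th:converse}, following~\cite{jungle}]
Given $\vec x$ and $N$, assign to node $j$ the loss $\loss^{(j)}(\theta)=\frac12\norm{\theta-x^{(j)}}^2$. Assumptions~\ref{a1}--\ref{a4} hold with $L=1$, $\sigma=0$ and $\loss_{\max}=\max_j\loss^{(j)}(\theta_1)$. Moreover, $K=\Delta(\vec x)$ and $\nabla\avgloss(\theta)=\theta-\bar x$.

If $K=0$, the nodes return their inputs. Otherwise, they return the output $\vec y$ of the learning oracle run with accuracy $\min\{\delta,2^{-N}K\}$. Definition~\ref{def:learning} then gives
\[
\rms{\Delta(\vec y)}\le2^{-N}\Delta(\vec x)
\qquad\text{and}\qquad
\rms{\bar y-\bar x}=\rms{\nabla\avgloss(\bar y)}\le(1+\delta)C\Delta(\vec x).\qedhere
\]
\end{proof}

\section{Particular Cases}

\begin{proof}[Proof of Theorem~\ref{th:hom}]
With $K=0$ and $N(t)=0$, we have $r_t=s_t$, and Proposition~\ref{prop} reads
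\[
\rms{\Delta(\vec\theta_*)}\le2\eta\rms{s_*},
\qquad
\rms{\nabla\avgloss(\bar\theta_*)}^2\le\frac{2\loss_{\max}}{\eta T}+(6C+2)^2\rms{s_*}^2.
\]
Let $\varepsilon=\delta/\max\{2\eta,12C+4\}$ and $B'=\max\{1,8h\sigma^2/\varepsilon^2\}$. Suppose that $b_t\ge B'$ for $t>t_0$ and that $T\ge\max\{t_0B',4\loss_{\max}/(\eta\delta^2)\}$. Then $\rms{s_*}^2\le4h\sigma^2(t_0/T+1/B')\le\varepsilon^2$. The two right-hand sides above are thus at most $\delta$ and $\delta^2/2+\delta^2/4$, respectively.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\rms{r_*}\le2^{-N}M$, so the choices of $N$ and $T$ give \eqref{eq:three}. Since $b_t=B$, \eqref{eq:fourth} holds as well. The last step of the proof of Theorem~\ref{th:forward} applies unchanged.
\end{proof}

\end{document}
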